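# Logarithmic Limits of Max-Plus Fitted Q-Iteration in Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate the max-plus fitted Q-iteration algorithms of Liu and Kolarijani can be when transitions are random. The features, test functions and sampled state-action pairs are arbitrary, provided they are chosen before the next states are independently drawn. With $p$ features, the greedy policy at the fixed point has worst-case expected loss $\Omega(1/\log p)$, however many samples are used. For the variational algorithm with $q$ test functions, the bound is $\Omega(1/(\log p\log q))$. Randomized constructions attain both orders on $[0,1]^d$ for finitely many actions, a fixed discount factor, Lipschitz rewards and kernels that are Lipschitz in total variation. The variational construction requires $p\le q\le 2^{p^{1/(4d)}}$. Both bounds extend to any fixed number of max-plus products per regression, with one logarithm for each product.

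## 1. Introduction

Offline reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) from a batch of recorded transitions. Fitted Q-iteration (FQI) does so by repeatedly regressing one-step Bellman targets on a function class [9]. The regression has two jobs: it generalizes across states, and it estimates the expectation over the next state. Averagers do both and make the iteration convergent [12].

Max-plus (MP) approximation comes from deterministic optimal control, where the second job is absent [10, 3]. In dimension $d$, a basis of $p$ functions gives error $O(p^{-1/d})$ for deterministic MDPs with Lipschitz values [5]. The lower bound of Gaubert, McEneaney and Qu [11], of order $p^{-2/d}$, concerns the approximation power of quadratic bases. MP methods for stochastic control, such as [2], evaluate expectations by conventional linear operations.

Liu and Kolarijani [15] formulate two algorithms for general MDPs in which the regression itself is max-plus. Their MP-FQI costs $O(np)$ per iteration for $n$ samples. Its variational version, v-MP-FQI, uses $q$ test functions and costs $O(pq)$. They prove linear convergence and leave the error of the limit open. We ask how small any choice of features and test functions can make that error.

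Our **contributions** are the following. All of them concern the fixed point of the iteration, for features, test functions and sampled pairs chosen before the transitions are independently drawn.

**(i)** On one of two explicit Lipschitz MDPs, the expected loss of the greedy policy is $\Omega(1/\log p)$ for MP-FQI and $\Omega(1/(\log p\log q))$ for v-MP-FQI, for every $n$ (Theorem 3.1).

**(ii)** The same orders bound the essential supremum error of the Q-function near *every* MDP with bounded reward, transition densities and a nondegenerate next-state value (Theorem 3.2).

**(iii)** The orders in (i) are attained on the Lipschitz class of Section 2.1, for a fixed discount factor and $p\le q\le2^{p^{1/(4d)}}$ (Theorem 4.2). On that class, loss $\epsilon$ takes $p=2^{\Theta(1/\epsilon)}$ for MP-FQI and $pq=2^{\Theta(1/\sqrt\epsilon)}$ for v-MP-FQI (Corollary 4.3).

The variational formulation was introduced to save time, but it also improves the best possible accuracy. Both algorithms nevertheless need exponentially more functions than cell averaging, for which $O(\epsilon^{-d})$ cells suffice. To our knowledge, no such bounds were known for these algorithms.

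The closest results in technique concern the *coin problem*: distinguishing coins with head probabilities $(1\pm\delta)/2$ by Boolean circuits of fixed depth $L+1$. The optimal size is $\exp(\Theta(\delta^{-1/L}))$, by the constructions of O'Donnell and Wimmer [16] and Amano [4] and the lower bound of Cohen, Ganor and Raz [7]; see also [14]. We borrow the random-restriction coupling and the alternating trees from this literature.

Those theorems do not directly apply to the greedy policy. FQI passes its output through the same data indefinitely, so its unrolled circuit has unbounded depth. Truncating the iteration does not resolve this, because the greedy action compares real numbers that may be arbitrarily close. We instead represent the fixed point exactly by a shallow real-valued formula. For the upper bound, we turn the Boolean trees into estimators of a real mean and control the feedback by a leave-one-out argument.

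Section 2 gives the setting and three lemmas. Sections 3 and 4 contain the lower and upper bounds, and Section 5 discusses their limitations. The proofs are collected in Appendix A.

**Notations.** We write $\underline{\mathbb R}=\mathbb R\cup\{-\infty\}$ and $[1:n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-one vector. The MP product is $[A\boxtimes y]_k=\max_i\{A_{ki}+y_i\}$, with $\max\emptyset=-\infty$. The logarithm $\log$ is binary and $\ln$ is natural. The total variation distance is $\|P-P'\|_{\rm TV}=\sup_{\mathsf A}|P(\mathsf A)-P'(\mathsf A)|$. All sets and functions are Borel measurable.

## 2. Problem statement and preliminaries

### 2.1. Offline RL

An MDP has state space $\mathsf X\subset\mathbb R^d$, a finite action set $\mathsf U=\{u_1,u_2,\dots\}$ with $|\mathsf U|\ge2$, a kernel $P$, a bounded reward $r$ on $\mathsf Z=\mathsf X\times\mathsf U$, and discount factor $\gamma\in(0,1)$. We put $\tau=1/(1-\gamma)$. The Bellman operator is
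$$\mathbf BQ(z)=r(z)+\gamma\int\max_uQ(x',u)\,P(z,dx').$$
Its fixed point is $Q_\star$. We write $V_\star=\max_uQ_\star(\cdot,u)$, and $V^\pi$ is the value of a policy $\pi$.

Fix $K\ge2$. The *Lipschitz class* $\mathcal M$ consists of the MDPs with $\mathsf X=[0,1]^d$ and rewards in $[0,1]$ such that, for all $x,x',u$,
$$|r(x,u)-r(x',u)|\le K\|x-x'\|_\infty,\qquad \|P((x,u),\cdot)-P((x',u),\cdot)\|_{\rm TV}\le K\|x-x'\|_\infty .$$

The data are pairs $z_1,\dots,z_n\in\mathsf Z$, rewards $r_i=r(z_i)$, and next states $x_i^+$. The state component of $z_i$ is denoted by $x_i$.

### 2.2. FQI with layered MP regression

Let $A$ be a matrix over $\underline{\mathbb R}$ with a finite entry in every row. We call $y\mapsto A\boxtimes y$ a *max layer* and $y\mapsto-(A\boxtimes(-y))$ a *min layer*. Layers are monotone and commute with the addition of constants. They are therefore non-expansive in the $\infty$-norm.

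For $L\ge1$ and $p,q\ge2$, a *design of type $(L,q,p)$* consists of:

- any finite number of pairs $z_1,\dots,z_n$;
- a composition of layers $\mathbf R=\mathbf R_L\circ\dots\circ\mathbf R_1$ on $\mathbb R^n$, where $\mathbf R_1$ has at most $q$ rows and each other layer has at most $p$ rows;
- a feature vector $f(z)$ over $\underline{\mathbb R}$, with one entry for each row of $\mathbf R_L$ and at least one finite entry at every $z$.

A design may be random. Conditionally on it, the next states $x_i^+\sim P(z_i,\cdot)$ are independent. When several MDPs are compared, the design has the same law for all of them. In particular, the $z_i$ may be i.i.d. from a fixed distribution, and the features may depend on them.

With $Q_\theta(z)=f(z)^\top\boxtimes\theta$, the design defines the iteration
$$\theta\ \longmapsto\ \mathbf R\Big(\big(r_i+\gamma\max_uQ_\theta(x_i^+,u)\big)_{i\in[1:n]}\Big).\tag{1}$$
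This is a $\gamma$-contraction. Let $\hat\theta$ be its fixed point and $\hat Q=Q_{\hat\theta}$. Let $\hat\pi$ be greedy for $\hat Q$, with ties resolved by the smallest index, and put
$$\operatorname{loss}(x)=V_\star(x)-V^{\hat\pi}(x).$$

Both algorithms of [15] have this form under their Assumptions 3.2 and 4.2. These require that each $z$ has a finite feature and a finite test function, and that each feature and test function is finite at some $z_i$. Write $F_{ij}=f_j(z_i)$ and $H_{ik}=h_k(z_i)$, where the $h_k$ are the test functions.

- **MP-FQI** is one min layer with matrix $F^\top$. It has type $(1,p,p)$.
- **v-MP-FQI** is a max layer with matrix $H^\top$, followed by a min layer with matrix $(H^\top\boxtimes F)^\top$. It has type $(2,q,p)$.

Our bounds are expressed through
$$\Lambda=\log q\,(\log p)^{L-1},\qquad \delta=\frac1{576\,(1152L)^L\,\Lambda}.\tag{2}$$

### 2.3. Preliminary lemmas

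The first lemma is the standard selection principle of dynamic programming; cf. [8].

**Lemma 2.1** (Selection of fixed points). *For $a\in[1:m]$, let $\{\psi_{a,j}\}_{j\in J_a}$ be a finite nonempty family of monotone functions $\mathbb R^m\to\mathbb R$ that are $\gamma$-Lipschitz in the $\infty$-norm. Put $\Psi=(\max_j\psi_{a,j})_a$, and put $\Psi_{\mathbf j}=(\psi_{a,j_a})_a$ for $\mathbf j\in\prod_aJ_a$. Then the fixed point of $\Psi$ is the coordinatewise maximum of the fixed points of the $\Psi_{\mathbf j}$. The same holds with minima.*

The *depth* of a function on $\{0,1\}^I$, with $I$ finite, is the least height of a decision tree computing it. An *$\alpha$-random restriction* treats the variables independently. It leaves each one free with probability $\alpha$ and otherwise sets it to a uniform bit. We use Håstad's switching lemma [13] in the following form.

**Lemma 2.2** (Real-valued switching). *Let $g$ be the maximum or the minimum of finitely many functions $\{0,1\}^I\to\underline{\mathbb R}$ of depth at most $w$, where $w\ge1$. If $9\alpha w<1$ and $s>0$, then an $\alpha$-random restriction of $g$ has depth at least $s$ with probability at most $(9\alpha w)^s$.*

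Let $(\xi_i^+,\xi_i^-)_{i\in I}$ be independent pairs. Each equals $(1,0)$ with probability $\delta$, and equals $(0,0)$ or $(1,1)$ with probability $(1-\delta)/2$ each. Thus $\xi^\pm$ has i.i.d. bits of mean $(1\pm\delta)/2$.

**Lemma 2.3** (Insensitivity to a small bias). *Let $\mathcal G_0$ be the coordinate functions on $\{0,1\}^I$. For $l\in[1:L+1]$, let every member of $\mathcal G_l$ be the maximum or the minimum of finitely many $\underline{\mathbb R}$-valued functions, each determined by at most eight members of $\mathcal G_{l-1}$. Suppose that*
$$|\mathcal G_1|\le2q,\qquad|\mathcal G_l|\le4p^{4L}\quad(2\le l\le L),\qquad|\mathcal G_{L+1}|\le2 .$$
*Then, with probability at least $1/2$, we have $g(\xi^+)=g(\xi^-)$ for all $g\in\mathcal G_{L+1}$.*

## 3. Lower bounds

### 3.1. Loss of the greedy policy

An error in $\hat Q$ need not harm the policy, since a constant bias leaves the greedy action unchanged. We therefore bound the loss directly.

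**Theorem 3.1** (Lower bound on the loss). *Let $L\ge1$, $p,q\ge2$ and $\bar x=\mathbf 1/2$. There are two MDPs in $\mathcal M$, indexed by $\pm$ and having the same reward, such that every design of type $(L,q,p)$ satisfies*
$$\max_\pm\mathbb E_\pm\operatorname{loss}(\bar x)\ge\frac{\gamma\tau\delta}4,\qquad\max_\pm\mathbb E_\pm\big|\hat Q(\bar x,u_1)-Q^\pm_\star(\bar x,u_1)\big|\ge\frac{\gamma\tau\delta}4 .$$

The design may be tailored to the pair. In particular, both $Q_\star^+$ and $Q_\star^-$ may be among its features, so the bound does not come from a lack of approximation power.

In these MDPs, every transition ends in one of two absorbing states. Only two numbers are then fed back in (1), and two more determine the greedy choice between $u_1$ and the other actions at $\bar x$. We apply Lemma 2.1 to this four-dimensional system once per layer. This removes the feedback at the cost of raising each width to the fourth power, which changes its logarithm by a constant factor.

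### 3.2. Error near an arbitrary MDP

The obstruction is not confined to one example. For a $\sigma$-finite measure $\nu$ on $\mathsf X$, let $\|Q\|_\nu$ be the $\nu$-essential supremum of $\max_u|Q(\cdot,u)|$.

**Theorem 3.2** (Local lower bound). *Consider any MDP with bounded reward and $P(z,\cdot)\ll\nu$ for all $z$. Let $\psi:\mathsf Z\times\mathsf X\to[-1,1]$ satisfy $\int\psi(z,x')P(z,dx')=0$ for all $z$. Let $Q_\star^\pm$ be the optimal Q-functions for the kernels $(1\pm\delta\psi)P$. Then every design of type $(L,q,p)$ satisfies*
$$\max_\pm\mathbb E_\pm\|\hat Q-Q_\star^\pm\|_\nu\ge\frac{1-\gamma}{16}\,\|Q_\star^+-Q_\star^-\|_\nu .$$
*Moreover, $\psi$ can be chosen so that $\|Q_\star^+-Q_\star^-\|_\nu\ge\gamma\delta\|\sigma\|_\nu$, where*
$$\sigma(z)=\mathbb E\big|V_\star(x^+)-\mathbb EV_\star(x^+)\big|,\qquad x^+\sim P(z,\cdot).$$

So whenever $\|\sigma\|_\nu>0$, an error of order $1/\Lambda$ occurs for a kernel whose densities are within a factor $1\pm\delta$ of the given ones.

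**Remark 3.3** (Early termination). The algorithms in [15] stop when successive parameters differ by at most a tolerance $\epsilon_0$. Their output is then within $\gamma\tau\epsilon_0$ of $\hat Q$, so both bounds on the Q-function survive up to this additive term. The bound on the loss concerns the exact fixed point.

If rewards may be noisy, a bound on the loss holds under every stopping rule. Let all transitions lead to $\bar x$. Let the rewards be Bernoulli, with mean $(1\pm\delta)/2$ for $u_1$ and $(1\mp\delta)/2$ for the other actions. Every iterate after the initialization equals $f(\cdot)^\top\boxtimes\mathbf R((r_i)_i)$ up to a constant. Apply Lemma 2.3 to the layer outputs, with $\mathcal G_{L+1}$ consisting of the fitted value at $(\bar x,u_1)$ and the largest fitted value of another action at $\bar x$. With probability at least $1/2$, the two coupled runs agree on whether to choose $u_1$, and one of them loses $\tau\delta$. The expected loss is thus at least $\tau\delta/4$ for one sign.

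## 4. A matching design

### 4.1. Construction

Maxima and minima naturally estimate quantiles. Adding independent uniform offsets to the inputs, as in dithered quantization [17], makes a prescribed quantile equal to the mean. The offsets can be stored in the features or test functions.

Given positive integers $N_0,\dots,N_L$, consider the tree whose leaves are at level $0$ and whose nodes at level $l\in[1:L+1]$ have $N_{l-1}$ children. The levels alternately take maxima and minima, with a maximum at the root. Let $T$ be the resulting function of the leaf values. On Boolean inputs, these are the trees used in [16, 4].

**Proposition 4.1** (MP estimation of a mean). *Let $N_1\ge\dots\ge N_L\ge8$ and $\lambda=2^{-L}\prod_{l=1}^L\ln N_l$. There are $N_0\ge1$ and $t_0\in[1/4,3/4]$ with the following property. Let the $y_i$ be i.i.d. with mean $\mu$ and values in an interval of length $D>0$. Independently, let the $\eta_i$ be i.i.d. uniform on $[-8Dt_0,\,8D(1-t_0)]$. Then*
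$$\mathbb P\big(|T(y+\eta)-\mu|>s\big)\le\exp\Big(-\frac{\lambda s}{56D}\Big),\qquad s\ge0 .$$

We use this result with
$$D=3\tau,\qquad N_1=\lfloor q^{1/(2L)}\rfloor,\qquad N_2=\dots=N_L=\lfloor p^{1/(2L)}\rfloor .$$
The design is built in three steps.

1. Divide $\mathsf X$ into $J^d$ equal cubes, where $J=\lceil K\Lambda\rceil$. A *cell* is the product of a cube and one action, so there are $S=|\mathsf U|J^d$ cells.
2. Give each cell its own copy of the tree. For every leaf $i$, independently draw $z_i$ uniformly from the cell and draw an offset $\eta_i$. Layer $l$ evaluates all nodes at level $l$, and the first layer adds the offsets.
3. Index the features by the nodes $j$ at level $L$. Away from the sampled pairs, let $f_j$ be $0$ on the cell of $j$ and $-\infty$ elsewhere. Set $f_j(z_i)=-\eta_i$ if leaf $i$ descends from $j$, and $f_j(z_i)=-\infty$ otherwise.

The $z_i$ are almost surely distinct, so the features are well defined. For $L=1$, the regression of MP-FQI returns the minimum of $y_i+\eta_i$ over the children of $j$. The design is therefore an instance of MP-FQI.

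For $L=2$, index the test functions by the nodes $k$ at level $1$. Put $h_k(z_i)=\eta_i$ if $i$ is a child of $k$, put $h_k(z_i)=-\infty$ for the other leaves, and put $h_k=0$ away from the sampled pairs. Then $[H^\top\boxtimes F]_{kj}$ is $0$ if $k$ is a child of $j$, and $-\infty$ otherwise. The design is therefore an instance of v-MP-FQI. In both cases the assumptions of [15] hold.

### 4.2. Analysis

**Theorem 4.2** (Upper bound on the loss). *There is $p_0=p_0(L,d,|\mathsf U|,K,\gamma)$ such that, whenever $p_0\le p\le q\le2^{p^{1/(4d)}}$, the design above has type $(L,q,p)$ and satisfies*
$$\mathbb E\operatorname{loss}(x)\le\frac{1400\,(16L)^L\,\tau^4\ln(2|\mathsf U|)}{\Lambda}$$
*for every MDP in $\mathcal M$ and every $x\in\mathsf X$.*

Bounding the largest error over all cells would cost an extra factor of order $\log S$. The proof avoids this by bounding the Bellman residual of each cell separately and averaging along trajectories.

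Define the *minimax loss* of an algorithm as the infimum of $\sup_{\mathcal M}\sup_x\mathbb E\operatorname{loss}(x)$ over its designs, with no limit on $n$.

**Corollary 4.3** (Optimal rates). *Fix $d,\mathsf U,K,\gamma$. The following hold as $p\to\infty$ and $\epsilon\to0$.*

1. *MP-FQI with at most $p$ features has minimax loss $\Theta(1/\log p)$. The least $p$ that achieves loss $\epsilon$ is $2^{\Theta(1/\epsilon)}$.*
2. *v-MP-FQI with at most $p$ features and $q$ test functions has minimax loss $\Theta(1/(\log p\log q))$ for $p\le q\le2^{p^{1/(4d)}}$. Over all $p$ and $q$, the least product $pq$ that achieves loss $\epsilon$ is $2^{\Theta(1/\sqrt\epsilon)}$.*
3. *For fixed $L$, designs of type $(L,p,p)$ have minimax loss $\Theta((\log p)^{-L})$.*

**Remark 4.4** (Comparison with averaging). Replace each tree by the arithmetic mean and remove the offsets. This gives classical state aggregation [12], whose loss on $\mathcal M$ with $p$ cells is $O(p^{-1/d})$ for large $n$. Away from the sampled pairs, both methods output piecewise constant functions. The gap between the two rates is caused by the regression.

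## 5. Final remarks

On the Lipschitz class with a fixed discount factor, no choice of features, test functions or sample size improves the rates of Corollary 4.3. Adding a bounded number of MP products does not give a polynomial rate either. Indeed, Theorem 3.1 shows that loss $\epsilon$ with $q=p$ requires $(1152L\log p)^L\ge\gamma\tau/(2304\epsilon)$. Widths polynomial in $1/\epsilon$ therefore require $L=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.

The analysis has several limitations. The constants are not optimized, and the dependence on the horizon is located only between $\tau$ and $\tau^4$. The matching design uses random features that are discontinuous at the sampled pairs, and its purpose is to establish sharpness. We do not treat trajectory data or the column-wise implementation in [15, Sec. 3.3]. Finally, we exclude features computed from the observed next states. Some such restriction is needed, since one could otherwise solve the MDP by another method and use the answer as the only feature.

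## Appendix A. Technical proofs

### A.1. Proof of Lemma 2.1

All the maps are monotone contractions. Let $v=\Psi v$. For every $\mathbf j$ we have $\Psi_{\mathbf j}v\le v$. Iterating $\Psi_{\mathbf j}$ shows that its fixed point is at most $v$. If each $j_a$ attains the maximum at $v$, then $\Psi_{\mathbf j}v=v$. For minima, reverse the inequalities. ∎

### A.2. Proof of Lemma 2.2

Consider an ordered list of conjunctions, each of at most $w$ literals, and a restriction. The *canonical tree* finds the first conjunction not falsified by the known values and queries its unknown variables. It stops if that conjunction is satisfied, and otherwise repeats until no conjunction remains. The switching lemma, as stated in [18, Lemma 1], says that for an $\alpha$-random restriction with $\alpha<1/9$, this tree has height at least $s$ with probability at most $(9\alpha w)^s$.

Take a decision tree of height at most $w$ for each function in the maximum defining $g$. Every root-to-leaf path is a conjunction, which we label by the value at its leaf. List all these conjunctions in decreasing order of their labels. Every input satisfies one of them, and $g$ equals the label of the first satisfied conjunction.

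The canonical tree stops at a satisfied conjunction only after all earlier ones are falsified. It therefore computes the restriction of $g$. For a minimum, use increasing order. ∎

### A.3. Proof of Lemma 2.3

Put $s_0=1$, $s_1=8L\log q$, and $s_l=8L\log p$ for $2\le l\le L$. Since $p,q\ge2$, we have $|\mathcal G_l|2^{-s_l}\le1/(4L)$ for $l\in[1:L]$. Apply $L+1$ independent restrictions in succession, each to the variables still free, with parameters
$$\alpha_l=\frac1{144s_{l-1}}\quad(l\in[1:L]),\qquad\alpha_{L+1}=\frac1{576s_L}.$$

Suppose that all members of $\mathcal G_{l-1}$ have depth at most $s_{l-1}$ before stage $l$. This is true for $l=1$. A function determined by eight of them has depth at most $8s_{l-1}$. For $l\le L$, Lemma 2.2 shows that after stage $l$ all members of $\mathcal G_l$ have depth at most $s_l$, except with probability at most $|\mathcal G_l|2^{-s_l}$.

At the last stage, Lemma 2.2 with $s=1$ shows that each member of $\mathcal G_{L+1}$ remains nonconstant with probability at most $1/8$. The total failure probability is at most $L/(4L)+2/8=1/2$.

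The composite restriction is $\delta$-random, because $\prod_l\alpha_l=\delta$. Setting all its free variables to $1$, and then all to $0$, produces a pair with the law of $(\xi^+,\xi^-)$. A function that is constant under the restriction agrees on this pair. ∎

### A.4. Proof of Theorem 3.1

*The two MDPs.* Let $t(x)$ be the first coordinate of $x$, and let $m(x)=\min\{t(x),1-t(x)\}$. Put $\chi(u_1)=1$ and $\chi(u)=-1$ for $u\ne u_1$. The reward is $r(x,u)=t(x)$. The next state is $\mathbf 1$ with probability
$$t(x)\pm\chi(u)\,\delta\,m(x),$$
and is $\mathbf 0$ otherwise. This probability lies in $[0,1]$ and is $2$-Lipschitz in $x$, so both MDPs belong to $\mathcal M$. The states $\mathbf 0$ and $\mathbf 1$ are absorbing, with values $0$ and $\tau$. Hence
$$Q_\star^\pm(\bar x,u)=\tfrac12+\tfrac12\gamma\tau\big(1\pm\chi(u)\delta\big).\tag{3}$$

*Coupling.* Condition on the design. Put each index $i$ in a set $I$ independently with probability $2m(x_i)$, and condition on $I$. For $\xi\in\{0,1\}^I$, set $x_i^+=b_i\mathbf 1$, where the bits $b_i$ are defined as follows.

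- If $i\notin I$, then $b_i=0$ when $t(x_i)\le1/2$, and $b_i=1$ otherwise.
- If $i\in I$, then $b_i=\xi_i$ when the action of $z_i$ is $u_1$, and $b_i=1-\xi_i$ otherwise.

After averaging over $I$, the choice $\xi=\xi^\pm$ gives exactly the law of the data in the MDP with sign $\pm$.

*Reduction to four dimensions.* With maxima taken entrywise, define
$$\phi_0=\max_uf(\mathbf 0,u),\quad\phi_1=\max_uf(\mathbf 1,u),\quad\phi_2=f(\bar x,u_1),\quad\phi_3=\max_{u\ne u_1}f(\bar x,u).$$
For $v=(v_0,\dots,v_3)\in\mathbb R^4$, put
$$y^0(v)=(r_i+\gamma v_{b_i})_i,\qquad y^l(v)=\mathbf R_l\,y^{l-1}(v),\qquad\Psi(v)=\big(\phi_a^\top\boxtimes y^L(v)\big)_{a=0}^3 .$$
The map $\Psi$ is a monotone $\gamma$-contraction. By (1), its fixed point is $\hat v=(\phi_a^\top\boxtimes\hat\theta)_a$. We have $\hat Q(\bar x,u_1)=\hat v_2$, and $\hat\pi(\bar x)=u_1$ if and only if $\hat v_2\ge\hat v_3$.

*Removing the feedback.* For $l\in[1:L]$, a *map of level $l$* is a map of the form
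$$v\longmapsto\big(\kappa_a+y^l_{j_a}(v)\big)_{a=0}^3,$$
where the real numbers $\kappa_a$ and the indices $j_a$ do not depend on $\xi$. We assign level $L+1$ to $\Psi$. All these maps are monotone $\gamma$-contractions.

Consider a map of level $l\ge2$. Its four coordinates are all maxima, or all minima, of terms $\kappa+y_j^{l-1}(v)$ with $\kappa$ finite and independent of $\xi$. Selecting one term in each coordinate gives a map of level $l-1$, which we call a *child*. By Lemma 2.1, for every $\xi$, the fixed point of the parent is the coordinatewise maximum, or minimum, of the fixed points of its children.

A map of level at least $3$ has at most $p^4$ children. For $2\le l\le L$, the map $\Psi$ thus has at most $p^{4L}$ descendants of level $l$. Let $\mathcal G_l$ consist of the coordinates of their fixed points, viewed as functions of $\xi$. Let $\mathcal G_{L+1}=\{\hat v_2,\hat v_3\}$.

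It remains to define $\mathcal G_1$. Let $A$ be the matrix of the first layer. For a max layer,
$$y^1_k(v)=\max_{b\in\{0,1\}}\{\gamma v_b+g_{k,b}\},\qquad g_{k,b}=\max\{A_{ki}+r_i:b_i=b\}.$$
For a min layer,
$$y^1_k(v)=\min_{b\in\{0,1\}}\{\gamma v_b-g_{k,b}\},\qquad g_{k,b}=\max\{A_{ki}-r_i:b_i=b\}.$$
Let $\mathcal G_1$ consist of these at most $2q$ functions $g_{k,b}$. Each is a maximum of functions of at most one bit of $\xi$. A map of level $1$ depends on $\xi$ only through at most eight of them, and hence so does its fixed point. The hypotheses of Lemma 2.3 are satisfied.

*Conclusion.* With probability at least $1/2$, the pair $(\hat v_2,\hat v_3)$ is the same for $\xi^+$ and $\xi^-$. On this event, either both runs choose $u_1$ at $\bar x$ or neither does. By (3), one of them chooses an action whose optimal Q-value is $\gamma\tau\delta$ below the optimum. Its loss is at least $\gamma\tau\delta$.

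On the same event, (3) shows that the two errors at $(\bar x,u_1)$ sum to at least $\gamma\tau\delta$. For each criterion, the two expectations therefore sum to at least $\gamma\tau\delta/2$. ∎

### A.5. Proof of Theorem 3.2

Condition on the design. Put $\Delta=\|Q_\star^+-Q_\star^-\|_\nu$, and assume $\Delta>0$. There is a $\nu$-null set $\mathsf N$ such that, for $x\notin\mathsf N$ and all $u$ and $\theta$,
$$|Q_\theta-Q_\star^\pm|(x,u)\le\|Q_\theta-Q_\star^\pm\|_\nu,\qquad|Q_\star^+-Q_\star^-|(x,u)\le\Delta .$$
To see this, first take rational $\theta$, and then use $\sup_z|Q_\theta(z)-Q_{\theta'}(z)|\le\|\theta-\theta'\|_\infty$. Choose $\bar z$, with state outside $\mathsf N$, such that $|Q_\star^+-Q_\star^-|(\bar z)\ge(1+\gamma)\Delta/2$.

For every $i$, independently draw
$$x_i^{(1)}\sim(1+\psi(z_i,\cdot))P(z_i,\cdot),\qquad x_i^{(0)}\sim(1-\psi(z_i,\cdot))P(z_i,\cdot).$$
The states $x_i^{(\xi_i^\pm)}$ have the law of the data for the kernel $(1\pm\delta\psi)P$. Condition on all the $x_i^{(b)}$, which almost surely avoid $\mathsf N$, and define
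$$g(\xi)=f(\bar z)^\top\boxtimes\mathbf R\Big(\big(r_i+\gamma V_\star^-(x_i^{(\xi_i)})\big)_i\Big).$$
Apply Lemma 2.3 with the outputs of layer $l$ as $\mathcal G_l$ and with $\mathcal G_{L+1}=\{g\}$. It gives $g(\xi^+)=g(\xi^-)$ with probability at least $1/2$.

Let $\hat Q^\pm$ be the fixed points in the two coupled runs, and put $E_\pm=\|\hat Q^\pm-Q_\star^\pm\|_\nu$. The fixed-point equation and non-expansiveness give
$$|\hat Q^-(\bar z)-g(\xi^-)|\le\gamma E_-,\qquad|\hat Q^+(\bar z)-g(\xi^+)|\le\gamma(E_++\Delta).$$
When $g(\xi^+)=g(\xi^-)$, it follows that
$$\tfrac12(1+\gamma)\Delta\le(1+\gamma)(E_++E_-)+\gamma\Delta,$$
and hence $E_++E_-\ge(1-\gamma)\Delta/4$. Taking expectations proves the first claim.

For the second claim, let $s(z,x')$ be the sign of $V_\star(x')-\int V_\star\,dP(z,\cdot)$, and take
$$\psi(z,x')=\tfrac12\Big(s(z,x')-\int s(z,\cdot)\,dP(z,\cdot)\Big).$$
This function is admissible, and $\int V_\star\,\psi(z,\cdot)\,dP(z,\cdot)=\sigma(z)/2$. The perturbed Bellman operators therefore satisfy $\mathbf B_\pm Q_\star=Q_\star\pm\gamma\delta\sigma/2$. Iterating them and using monotonicity gives $Q_\star^+\ge Q_\star+\gamma\delta\sigma/2$ and $Q_\star^-\le Q_\star-\gamma\delta\sigma/2$. ∎

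### A.6. Proof of Proposition 4.1

Let $\Gamma$ be the distribution function of $T$ when the leaves are i.i.d. uniform on $[0,1]$. For $t\in(0,1)$, put $a_0=t$ if level $1$ takes maxima, and $a_0=1-t$ otherwise. Define
$$a_1=a_0^{N_0},\qquad a_{l+1}=(1-a_l)^{N_l}\quad(l\in[1:L]).$$
For $l\ge1$, the number $a_l$ is the probability that a node at level $l$ is at most $t$ if it takes a maximum, or exceeds $t$ if it takes a minimum. In particular, $\Gamma(t)=a_{L+1}$.

*Choice of $N_0$ and $t_0$.* Solve the recursion backwards from $a_{L+1}=1/2$, using $a_l=1-a_{l+1}^{1/N_l}$. Downward induction gives
$$\frac1{2N_l}\le a_l\le N_l^{-1/2},\qquad l\in[1:L].\tag{4}$$
Indeed, at each step $1/(2N_l)\le a_{l+1}\le1/2$. Hence $a_l\ge1-2^{-1/N_l}\ge1/(2N_l)$, and $a_l\le\ln(2N_l)/N_l\le N_l^{-1/2}$ because $N_l\ge8$.

Choose $N_0=\lceil\log(1/a_1)\rceil$. Then $a_0=a_1^{1/N_0}\in[1/2,2^{-1/2}]$. The corresponding value $t_0$ lies in $[1/4,3/4]$ and satisfies $\Gamma(t_0)=1/2$.

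*Slope at $t_0$.* For $l\in[1:L]$,
$$\Big|\frac{d\ln a_{l+1}}{d\ln a_l}\Big|=\frac{N_la_l}{1-a_l}\ge N_l\ln\frac1{1-a_l}=\ln\frac1{a_{l+1}} .$$
The chain rule and (4) yield
$$2\Gamma'(t_0)\ge N_0\ln2\prod_{l=2}^L\ln\frac1{a_l}\ge\prod_{l=1}^L\ln\frac1{a_l}\ge\lambda .$$

*Tails.* If a density $g$ is log-concave, then its distribution function $G$ and $1-G$ are log-concave [6]. The densities $NG^{N-1}g$ and $N(1-G)^{N-1}g$ of the maximum and minimum of $N$ independent copies are then log-concave too. By induction over the levels, $\Gamma$ and $1-\Gamma$ are log-concave. Bounding their logarithms by the tangents at $t_0$ gives
$$\Gamma(t_0-s)+1-\Gamma(t_0+s)\le\exp(-\lambda s),\qquad s\ge0.\tag{5}$$

*Offsets.* Since $T$ commutes with the addition of constants, we may assume $\mu=0$, so that $|y_i|\le D$. The support of $\eta_i$ contains $[-2D,2D]$. For $|s|\le D$, we therefore have
$$\mathbb P(y_i+\eta_i\le s)=\mathbb E\Big[t_0+\frac{s-y_i}{8D}\Big]=t_0+\frac s{8D}.$$
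Whether $T\le s$ depends only on which leaves are at most $s$. Hence $\mathbb P(T(y+\eta)\le s)=\Gamma(t_0+s/(8D))$.

By (5), $\mathbb P(|T(y+\eta)|>s)\le\exp(-\lambda s/(8D))$ for $0\le s\le D$. For $D<s\le7D$, the probability is at most $\exp(-\lambda/8)\le\exp(-\lambda s/(56D))$. For $s>7D$ it is zero, because $|y_i+\eta_i|\le7D$. ∎

### A.7. Proof of Theorem 4.2

*Size of the design.* We have $\Lambda\le p^{1/(4d)}(\log p)^{L-1}$. For large $p_0$, it follows that $S\le\sqrt p$, and also $N_1\ge\dots\ge N_L\ge8$. Layer $l$ has $SN_l\cdots N_L$ rows, which is at most $q$ for $l=1$ and at most $p$ for $l\ge2$. Moreover, $\lambda\ge\Lambda/(16L)^L$, so
$$\beta:=\frac{56D}\lambda\le\frac{168\,(16L)^L\,\tau}\Lambda.\tag{6}$$

*Reduction to cells.* Fix the MDP and the initial state $x$. By continuity in total variation, every atom of a measure $P((x',u),\cdot)$ is also an atom of $P((x'',u),\cdot)$ for some rational $x''$. The set of all such atoms is thus countable. Almost surely, the set $\mathsf X_{\rm s}=\{x_1,\dots,x_n\}$ contains neither an atom nor $x$. Consequently, the states $x_i^+$ and the trajectory from $x$ under any policy avoid $\mathsf X_{\rm s}$ almost surely.

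Identify $w\in\mathbb R^S$ with the function equal to $w_c$ on cell $c$. Define
$$[\Phi w]_c=T\Big(\big(r_i+\gamma\max_uw(x_i^+,u)+\eta_i\big)_{i:\,z_i\in c}\Big).$$
This is a $\gamma$-contraction. Its fixed point $\hat w$ has as its $c$-th coordinate the largest $\hat\theta_j$ among the features of cell $c$. Thus $\hat Q=\hat w$ away from the sampled pairs, and we may take $\hat\pi$ to be greedy for $\hat w$ without changing $V^{\hat\pi}(x)$.

*Leaving one cell out.* This step is in the spirit of the leave-one-out analysis of [1]. Let $\mu_c(w)$ be the average of $\mathbf Bw$ over cell $c$. Let $\Phi^c$ be $\Phi$ with coordinate $c$ replaced by $\mu_c$, and let $w^c$ be the fixed point of this contraction. Then $w^c$ is independent of the samples and offsets of cell $c$.

Put $\mathsf W=[-\tau,2\tau]^S$. For $w\in\mathsf W$, the targets $r_i+\gamma\max_uw(x_i^+,u)$ lie in $[-\tau+1,2\tau-1]$. Define
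$$\varepsilon_c=\big|[\Phi w^c]_c-\mu_c(w^c)\big|\quad\text{if }w^c\in\mathsf W,\qquad\varepsilon_c=0\quad\text{otherwise}.$$
Conditionally on $w^c$, the targets in cell $c$ are i.i.d. with mean $\mu_c(w^c)$. Proposition 4.1 gives $\mathbb P(\varepsilon_c>s)\le\exp(-s/\beta)$, and hence
$$\mathbb E\exp\big(\varepsilon_c/(2\beta)\big)\le2.\tag{7}$$

Let $\mathcal E$ be the event that $|T((\eta_i)_{i:\,z_i\in c})|\le1$ for every cell. Proposition 4.1 with $y=0$ shows that $\mathcal E$ fails with probability at most $S\exp(-1/\beta)$. The function $T$ is monotone and commutes with constants, so on $\mathcal E$ the maps $\Phi$ and $\Phi^c$ send $\mathsf W$ into itself. Their fixed points then lie in $\mathsf W$.

On $\mathcal E$ we have $\|\Phi w^c-w^c\|_\infty=\varepsilon_c$, so $\|\hat w-w^c\|_\infty\le\tau\varepsilon_c$. Since $w^c_c=\mu_c(w^c)$, this gives $|\hat w_c-\mu_c(\hat w)|\le2\tau\varepsilon_c$. By the Lipschitz conditions, $\mathbf B\hat w$ varies over a cell by at most $(1+3\gamma\tau)K/J\le3\tau/\Lambda$. Write $\varepsilon(z)=\varepsilon_c$ for $z\in c$. On $\mathcal E$, we obtain
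$$|\mathbf B\hat w-\hat w|(z)\le2\tau\varepsilon(z)+3\tau/\Lambda,\qquad z\in\mathsf Z.\tag{8}$$

*From residuals to loss.* Condition on the data and the design. Let $\mathbb E^\pi$ denote expectation over the state-action trajectory $(Z_t)$ started at $x$ under a stationary policy $\pi$. Telescoping gives
$$V^\pi(x)-\max_u\hat w(x,u)\le\sum_{t\ge0}\gamma^t\,\mathbb E^\pi(\mathbf B\hat w-\hat w)(Z_t),$$
with equality for $\pi=\hat\pi$. For an optimal policy $\pi_\star$, it follows that
$$\operatorname{loss}(x)\le\sum_{\pi=\pi_\star,\hat\pi}\ \sum_{t\ge0}\gamma^t\,\mathbb E^\pi|\mathbf B\hat w-\hat w|(Z_t).\tag{9}$$

Let $\nu_t$ be the law of $Z_t$ under uniformly random actions. It does not depend on the data or the design. Under any policy, the law of $Z_t$ is at most $|\mathsf U|^{t+1}\nu_t$. Jensen's inequality gives, simultaneously for all $\pi$,
$$\mathbb E^\pi\varepsilon(Z_t)\le2\beta\ln\Big(|\mathsf U|^{t+1}\int\exp\big(\varepsilon/(2\beta)\big)\,d\nu_t\Big).$$
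The right side is nonnegative. By (7) and Jensen's inequality again, its expectation is at most $2\beta(t+1)\ln(2|\mathsf U|)$.

Combine this with (8), (9) and $\sum_t(t+1)\gamma^t=\tau^2$. Outside $\mathcal E$, bound the loss by $\tau$. The result is
$$\mathbb E\operatorname{loss}(x)\le8\beta\tau^3\ln(2|\mathsf U|)+\frac{6\tau^2}\Lambda+\tau S\exp(-1/\beta).$$
Since $S$ is polynomially bounded in $\Lambda$ and $\Lambda\ge\log p_0$, (6) shows that the last term is at most $\tau/\Lambda$ for large $p_0$. Substituting (6) into the first term completes the proof. ∎

### A.8. Proof of Corollary 4.3

The three rates follow from Theorems 3.1 and 4.2, because the design of Section 4.1 is an instance of MP-FQI for $L=1$ and of v-MP-FQI for $L=2$. Inverting the first rate gives the least $p$.

For the least product, Theorem 3.1 holds for all $p,q\ge2$ and forces $(\log(pq))^2\ge\log p\log q=\Omega(1/\epsilon)$. The cases $p=1$ or $q=1$ are covered by replacing $1$ with $2$. Conversely, Theorem 4.2 achieves loss $\epsilon$ with $p=q=2^{O(1/\sqrt\epsilon)}$. ∎
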